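# Tight Regret Bounds for the Extreme-Region Bandit with Exact or Noisy Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

The extreme-region UCB (ER-UCB) strategy of Hu, Yu and Liao ranks learning algorithms by the mean and the spread of their performance under random search. Its regret bound grows with the inverse fourth power of the index gap. We determine how far this dependence can be improved, in their model and in an extension where evaluations carry sub-Gaussian noise of known level $\tau\le1$ and each configuration may be evaluated up to $k\ge 2$ times. With a known budget $n$, our strategy gives an algorithm with normalized gap $\epsilon$ and spread $\sigma\ge\epsilon$ an expected number of trials of order at most
$$\frac{\ln n}{\epsilon^2}\left(1+\tau^2\ln\frac1\sigma+\frac{\tau^4}{k\sigma^2}\right).$$
For all $\epsilon\le\sigma\le1/10$ we construct problems, with Gaussian noise and shift parameter $1/2$, on which every strategy with subpolynomial regret needs this many trials, up to an absolute constant. In the worst case, therefore, the fourth power can be replaced by a square under exact feedback, and it is unavoidable under constant noise with boundedly many repetitions. If the number of evaluations of each configuration must be fixed when it is drawn, both bounds hold with $\ln^2(1/\sigma)$ in place of $\ln(1/\sigma)$.

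## 1 Introduction

A cascaded automatic machine learning (AutoML) system runs one hyper-parameter search per learning algorithm and lets a bandit divide the budget among the searches. Only the best configuration is kept in the end, so a wide performance distribution is an advantage. ER-UCB [Hu et al., 2019] accordingly adds to the mean of each algorithm $\theta^{-1/2}$ times its spread, where $\theta$ sets the size of the extreme region. Its analysis allows order $\theta^{-4}\Gamma^{-4}\ln n$ trials on an algorithm whose index is $\Gamma$ below the best. Classical UCB pays only the inverse square of its gap. Is the fourth power necessary?

The answer depends on the feedback. Hu et al. identify the performance of a configuration with its validation score. In practice the score also varies with the data split and the training seed. Spread caused by the hyper-parameters is useful, whereas spread caused by evaluation noise is not. An AutoML system can separate the two by evaluating configurations repeatedly, but repetitions use up budget.

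In this paper, we find the optimal worst-case cost as a joint function of the gap, the spread, the noise level $\tau\le 1$ and the repetition limit $k$. We treat *sequential* strategies, which may stop or resume the evaluation of a configuration at any time, and *committed* strategies, which fix its number of evaluations in advance. Write $\epsilon=\sqrt\theta\,\Gamma$. For small $\epsilon$ and the worst spread, the result specializes as follows.

| Feedback | Optimal trials per suboptimal arm, divided by $\ln n$ |
|---|---|
| exact, as in Hu et al. | $\Theta(\epsilon^{-2})$ |
| $\tau=1$, $k$ bounded | $\Theta(\epsilon^{-4})$ |
| $\tau=1$, $k=\infty$, committed | $\Theta(\epsilon^{-2}\ln^2(1/\epsilon))$ |
| $\tau=1$, $k=\infty$, sequential | $\Theta(\epsilon^{-2}\ln(1/\epsilon))$ |

The upper bounds use an unbiased estimator of the squared spread that needs $O(1)$ evaluations per configuration on average. The logarithmic lower bounds use a distribution whose variance is divided equally among many scales. We also show that ER-UCB itself pays the fourth power on every problem with exact feedback.

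The following sections cover related works, the strategy and its analysis, the synthetic problems that give the lower bound, and the conclusion.

## 2 Background & Related Works

Bandits that seek the largest feedback were studied by Cicirello and Smith [2005] and Carpentier and Valko [2014]. Nishihara et al. [2016] showed that no strategy matches the best single arm on all distributions. Later methods restrict the distributions, to Gaussian feedback [Hu et al., 2021], a dominating tail [Baudry et al., 2022], or bounded feedback with a controlled shape near the endpoint [Balef et al., 2025]. In these works, and in bandits with general risk criteria [Cassel et al., 2018], the target is defined by the observed feedback. A standard deviation of bounded observations can be estimated at the usual square-root rate [Maurer and Pontil, 2009], so the first row of the table is to be expected.

With noise, each algorithm becomes a reservoir of configurations whose values are hidden. Lau et al. [2023] identify the reservoir with the largest quantile, with worst-case bounds that match up to logarithms. Wang et al. [2022] estimate the mean, quantiles, maximum and trimmed mean of one reservoir. Sun et al. [2011] estimate its variance and optimize a common number of repetitions. A recent preprint [arXiv:2612.50848] studies adaptive allocation, with lower bounds, for dispersion measures defined by convex penalties, such as the mean absolute deviation.

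A second moment is easy to estimate to absolute error $\epsilon$: two evaluations of each of $O(\epsilon^{-2})$ configurations suffice. Our difficulty comes from the square root in the index, which requires error $\sigma\epsilon$ in $\sigma^2$, even for small $\sigma$.

Two works on populations of coins are closest in technique. Jamieson et al. [2016] proved a fourth-power lower bound for detecting a mixture when every coin is tossed a fixed number of times. They also gave adaptive methods for finding a biased coin that are optimal up to logarithms. Our second row reflects the same mixture effect. Lee and Valiant [2021] estimate the fraction of positive coins under a known gap. They stop coins early and reduce adaptive lower bounds to a single coin, and we use both ideas.

We also use random truncation [McLeish, 2011; Rhee and Glynn, 2015], the doubling schedule of successive halving [Jamieson and Talwalkar, 2016], medians of means [Bubeck et al., 2013], phased elimination [Auer and Ortner, 2010] and change of measure [Lai and Robbins, 1985]. To our knowledge, the matching bounds in all four parameters are new, as are the exact logarithmic factors for the spread.

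## 3 Extreme-Region Bandit with Re-evaluation

This section gives the model, derives the strategy, and analyzes it. Throughout, $C$ denotes an absolute constant that may change from line to line, $a\vee b=\max\{a,b\}$, and $\ln_+x=0\vee\ln x$.

### 3.1 Bandit formulation

There are $K\ge2$ arms and a known budget of $n\ge2$ trials. A random configuration of arm $i$ has a hidden performance $X_i\in[0,1]$. In each trial the strategy selects an arm. It then evaluates either a fresh, independent configuration of that arm or an earlier one that has been evaluated fewer than $k$ times, where $k\in\{2,3,\dots,\infty\}$.

The strategy sees only the feedback $X+\xi$, where $X$ is the performance of the chosen configuration. Given the configuration, its noise variables are i.i.d., independent of everything else, and satisfy
$$\mathbb E e^{s\xi}\le e^{s^2\tau^2/2}\qquad(s\in\mathbb R).$$
The level $\tau\in[0,1]$ is known. The noise distribution may be unknown and may depend on the configuration.

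The case $\tau=0$ is the model of Hu et al. There a repetition returns a known number, so it can be replaced by a fresh configuration of the same arm whose feedback is ignored.

A general strategy is called *sequential*. A strategy is *committed* if, before evaluating a fresh configuration, it announces a number $r\le k$, spends the next $r$ trials on that configuration unless the budget ends first, and never returns to it. The number $r$ may be random and may depend on the past. We set $\nu=1$ for sequential strategies and $\nu=2$ for committed ones.

Fix $\theta\in(0,1]$ and a shift $\beta\in[0,1]$. The mean, spread and extreme-region index of arm $i$ are
$$\mu_i=\mathbb EX_i,\qquad \sigma_i=\sqrt{\mathbb E(X_i-\beta)^2},\qquad \Omega_i=\mu_i-\beta+\frac{\sigma_i}{\sqrt\theta}.$$
Let $\Gamma_i=\max_j\Omega_j-\Omega_i$ and $\epsilon_i=\sqrt\theta\,\Gamma_i\le2$. Let $T_i(n)$ be the number of trials spent on arm $i$, including repetitions. Our bounds are expressed through
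$$H_\nu(\epsilon,\sigma)=\frac1{\epsilon^2}\left(1+\tau^2\ln_+^\nu\frac1\sigma+\frac{\tau^4}{k\sigma^2}\right).\tag{1}$$

### 3.2 Deduction

#### Estimating the squared spread

Fix a configuration, subtract $\beta$ from its feedbacks, and put $y=X-\beta\in[-1,1]$. The product of two feedbacks is unbiased for $y^2$, but its variance can be $\tau^4$ even when $y=0$. We reduce this variance by locating the scale of $|y|$ first, and by following only a random few configurations down to the fine scales.

Choose an integer depth $J\ge0$ with $3\cdot2^J-1\le k$, and let $L=J+1$. Define
$$h_j=\tau\sqrt{32L/2^j},\qquad \pi_0=1,\qquad \pi_j=\left(2^{-j}L^{1-\nu}\right)\vee2^{-J}\quad(1\le j\le J).$$
For $j<J$, *test $j$* takes up to $2^j$ new evaluations. It stops and fails at the first $m\ge2^j/L$ for which the average of its first $m$ evaluations has absolute value below $h_j$. If there is no such $m\le 2^j$, it passes. Test $J$ passes without any evaluation.

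> **Algorithm 1: Estimate$(J)$**
> 1. Draw a fresh configuration and an independent $D\in\{0,\dots,J\}$ with $\Pr[D\ge j]=\pi_j$.
> 2. Run tests $0,1,\dots,D$ in order until one passes. If none passes, return $W=0$.
> 3. If test $j$ passes, take two new blocks of $2^j$ evaluations each. Let $U_j$ be the product of the two block averages, and return $W=U_j/\pi_j$.

The procedure uses at most $\min\{3\cdot2^J-1,\,2^{D+2}\}$ evaluations. For $\nu=2$ it announces $\min\{k,2^{D+2}\}$ evaluations and pays for all of them.

**Lemma 1.** *Given any configuration, Algorithm 1 uses at most $C$ trials in expectation, and*
$$\mathbb EW=y^2,\qquad \mathbb EW^2\le C\left[(1+\tau^2L^\nu)\,y^2+\tau^42^{-J}\right].$$

*Proof.* For $\nu=2$, the expected number of trials is at most
$$4\sum_j2^j\pi_j\le4(1+J/L+2)\le16.$$
If $\tau=0$, test $0$ passes and $W=y^2$, so the lemma holds. Assume $\tau>0$ and put $x_j=2^jy^2/(\tau^2L)$.

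*The tests.* Let $j<J$. If $x_j\le8$, then $|y|\le h_j/2$. The test survives a given step $m\ge2^j/L$ with probability at most
$$2e^{-mh_j^2/(8\tau^2)}=2e^{-4mL/2^j}.$$
Taking $m=2^j$, and then summing over $m$, gives
$$\Pr[\text{test }j\text{ passes}]\le2e^{-4L},\qquad \mathbb E[\text{length of test }j]\le1+2^{j+1}/L.\tag{2}$$

If $x_j\ge128$, then $|y|\ge2h_j$. By symmetry suppose $y>0$. Failure requires $\xi_1+\dots+\xi_m\le-my/2$ for some $m\ge2^j/L$. At such a step, the supermartingale
$$\exp\left(-\frac{y}{2\tau^2}\sum_{t\le m}\xi_t-\frac{my^2}{8\tau^2}\right)$$
is at least $e^{x_j/8}$. By the maximal inequality, the test fails with probability at most $e^{-x_j/8}$.

We may generate all tests and all $U_j$ from independent streams of evaluations. Let $F$ be the first test that would pass if all were run. Then $F$, $D$ and $(U_j)$ are independent, and
$$\Pr[F>j]\le\min\{1,(128/x_j)^2\}.\tag{3}$$

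*Moments.* We have $W=\mathbf 1\{D\ge F\}\,U_F/\pi_F$, with $\mathbb EU_j=y^2$ and $\mathbb EU_j^2\le(y^2+\tau^22^{-j})^2$. Hence $\mathbb EW=y^2$ and
$$\mathbb EW^2\le2y^4\sum_j\frac{\Pr[F=j]}{\pi_j}+2\tau^4\sum_j\frac{\Pr[F=j]}{4^j\pi_j}.\tag{4}$$
Note that $1/\pi_j\le2^jL^{\nu-1}$.

The first term of (4) vanishes if $y=0$. Otherwise $x_j$ doubles with $j$, so (3) gives
$$\sum_{j\ge1}2^j\Pr[F=j]\le\frac{2\tau^2L}{y^2}\sum_{j\ge0}x_j\min\{1,(128/x_j)^2\}\le\frac{C\tau^2L}{y^2}.$$
The first term is therefore at most $2y^4+C\tau^2L^\nu y^2$, and $y^4\le y^2$.

The second term of (4) has three parts.

- The level $j=J$ contributes at most $2\tau^42^{-J}$.
- By (2), the levels $j<J$ with $x_j\le8$ contribute at most $8\tau^4Le^{-4L}\le8\tau^42^{-J}$.
- The remaining levels have $2^{-j}<y^2/(8\tau^2L)$. Summing over them gives at most $2\tau^4L\sum2^{-j}\le\tau^2y^2/2$.

*Cost for $\nu=1$.* Here $\pi_j=2^{-j}$, so the final blocks cost $\sum_j\Pr[F=j]\,\pi_j2^{j+1}=2$ in expectation. Test $j$ is run with probability $2^{-j}\Pr[F\ge j]$. By (2), the tests with $x_j\le8$ cost at most $\sum_{j<J}(2^{-j}+2/L)\le4$. By (3), the other tests cost at most
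$$\sum_{j:\,x_j>8}\Pr[F\ge j]\le1+\sum_{j\ge1:\,x_j>8}\min\{1,(256/x_j)^2\}\le C.\qquad\blacksquare$$

#### Selection strategy

The appropriate depth depends on the unknown spread. We therefore work in phases, and use the estimate from one phase to set the depth in the next. Let $g=2\lceil12\ln n\rceil+1$, and let $C_0\ge1$ be a sufficiently large absolute constant.

> **Algorithm 2: Extreme-region elimination**
>
> Initially all arms are active and $\hat\sigma_i=0$. Stop when $n$ trials have been used. For $\ell=1,2,\dots$, set $\eta=2^{-\ell}$ and do the following.
> 1. For each active arm $i$, make one *call*:
>    - Set $v=\hat\sigma_i\vee\eta$ and $s=\lceil C_0H_\nu(\eta,v)\rceil$.
>    - Let $J$ be the largest integer with $3\cdot2^J-1\le k$ and $2^J\le1\vee(\tau^2/v^2)$.
>    - Run Estimate$(J)$ on arm $i$ in $g$ groups of $s$ runs each. Let $\hat V$ be the median of the group averages of $W$.
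>    - Set $\hat\sigma_i=\sqrt{\hat V\vee0}$. Let $\hat\mu_i$ be the average of the first, unshifted, feedbacks of the $gs$ configurations.
> 2. Remove each active arm whose value $\sqrt\theta\,\hat\mu_i+\hat\sigma_i$ is more than $4\eta$ below the largest active value.
> 3. If one arm remains, spend all remaining trials on fresh configurations of it.

### 3.3 Theoretical Analysis

We use the regret of Hu et al., charging every trial to its arm. It measures how the budget is allocated among the algorithms.

**Definition 1 (Extreme-region regret).** For a threshold $\rho$, let $p_i=\Pr[X_i\ge\rho]$ and $\Theta_i=\max_jp_j-p_i$. The regret is
$$R_n=\sum_i\Theta_i\,\mathbb ET_i(n).$$
A problem is *aligned* if $\Gamma_i=0$ implies $\Theta_i=0$.

Hu et al. also assume alignment. We need it only to pass from trial counts to regret.

**Theorem 1 (Upper bound).** *For $\nu\in\{1,2\}$, on every problem, Algorithm 2 satisfies*
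$$\mathbb ET_i(n)\le C\,H_\nu(\epsilon_i,\sigma_i\vee\epsilon_i)\ln n\qquad\text{whenever }\Gamma_i>0.$$
*On aligned problems, $R_n\le C\sum_{i:\Gamma_i>0}\Theta_iH_\nu(\epsilon_i,\sigma_i\vee\epsilon_i)\ln n$.*

*Proof.* Imagine that the algorithm continues beyond its budget, and consider its first $n$ calls, or all calls if there are fewer. These include every call started within the budget. A call is *accurate* if it ends with $|\hat\mu_i-\mu_i|\le\eta$ and $|\hat\sigma_i-\sigma_i|\le\eta$. It is *clean* if all earlier calls were accurate.

Condition on the history before a clean call. The old $\hat\sigma_i$ is within $2\eta$ of $\sigma_i$, also in phase 1. Thus
$$v/3\le\sigma_i\vee\eta\le3v.\tag{5}$$
The maximality of $J$ gives $\tau^42^{-J}\le2v^2+6\tau^4/k$, and we have $L\le1+3\ln_+(1/v)$. Averaging Lemma 1 over the configuration yields
$$\mathbb EW=\sigma_i^2,\qquad \mathbb EW^2\le Cv^2\eta^2H_\nu(\eta,v).$$

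For $C_0$ large enough, Chebyshev's inequality puts each group average within $v\eta/3$ of $\sigma_i^2$ with probability at least $3/4$. By Hoeffding's inequality, the median is this close except with probability $e^{-g/8}\le n^{-3}$. In that case (5) gives $|\hat\sigma_i^2-\sigma_i^2|\le(\sigma_i\vee\eta)\eta$. This implies $|\hat\sigma_i-\sigma_i|\le\eta$, because $\hat\sigma_i+\sigma_i\ge\sigma_i\vee|\hat\sigma_i-\sigma_i|$.

The first feedbacks are independent and sub-Gaussian with variance parameter $1/4+\tau^2\le5/4$. Hence
$$\Pr[|\hat\mu_i-\mu_i|>\eta]\le2e^{-2gs\eta^2/5}\le n^{-3}.$$
The first inaccurate call is clean. So the probability that any call under consideration is inaccurate is at most $2n^{-2}$, and this event contributes at most $1$ to $\mathbb ET_i(n)$.

While all calls are accurate, each value in step 2 has error at most $2\eta$. No arm of maximal index is removed, and arm $i$ survives the phase only if $\epsilon_i\le8\eta$. Every clean call of arm $i$ therefore has
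$$\eta\ge\epsilon_i/16,\qquad v\ge(\sigma_i\vee\epsilon_i)/48.$$
Whether a call is clean is determined before it starts. By Lemma 1, its conditional expected length is at most
$$Cgs\le C\,H_\nu(\eta,\sigma_i\vee\epsilon_i)\ln n.$$
Summing this geometric series over dyadic $\eta\ge\epsilon_i/16$ proves the first claim. The additional $1$ is absorbed because $H_\nu(\epsilon_i,\cdot)\ge1/4$. The second claim follows from Definition 1. $\blacksquare$

**Theorem 2 (Lower bound).** *Let $\beta=1/2$ and $0<\epsilon\le\sigma\le1/10$. Fix any $K,\theta,\tau,k,\nu$ as in Section 3.1, and let the noise be $\mathcal N(0,\tau^2)$. There are aligned problems $\mathcal I_1,\dots,\mathcal I_K$, with a common threshold $\rho$, that have the following properties.*

1. *Arm $i$ is the unique best arm of $\mathcal I_i$. In $\mathcal I_1$, every arm $i\ge2$ has $\epsilon_i=\epsilon$ and $\sigma_i=\sigma$.*
2. *Take any strategy, committed if $\nu=2$. Write $\mathbb E_i$ for expectation in $\mathcal I_i$, and let $u=\max_i\mathbb E_i[n-T_i(n)]$. Then*
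$$\mathbb E_1T_i(n)\ge\frac1C\,H_\nu(\epsilon,\sigma)\ln\frac n{8u}\qquad(i\ge2).$$

*In particular, if the strategy has $R_n\le n^{o(1)}$ on each of these problems, then on $\mathcal I_1$,*
$$\liminf_{n\to\infty}\frac{R_n}{\ln n}\ge\frac1C\sum_{i\ge2}\Theta_iH_\nu(\epsilon,\sigma).$$

The strategy may know $n$, $\rho$ and the list of problems. The proof is in Section 4. Since $H_\nu(\epsilon,\sigma\vee\epsilon)\le H_\nu(\epsilon,\epsilon)$, the two theorems give the table of Section 1.

**Corollary 1 (Optimal gap dependence).** *Let $\beta=1/2$ and $\epsilon\le1/10$. Among strategies with subpolynomial regret on aligned problems, committed if $\nu=2$, the optimal worst-case coefficient of $\ln n$ in the expected trial count of an arm with normalized gap $\epsilon$ is, up to absolute constants,*
$$\frac{1+\tau^2\ln^\nu(1/\epsilon)}{\epsilon^2}+\frac{\tau^4}{k\epsilon^4}.$$
*With exact feedback it is of order $1/(\theta\Gamma^2)$.*

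A better analysis of ER-UCB cannot reach the last rate. After one trial on each arm, Hoeffding's ER-UCB with trade-off parameter $\gamma>0$ selects at time $t$ an arm maximizing
$$\gamma\hat\Omega_i+\left(\frac{2\ln t}{T_i}\right)^{1/2}+\theta^{-1/2}\left(\frac{2\ln t}{T_i}\right)^{1/4},$$
where $\hat\Omega_i$ is the empirical index and $T_i$ is the current trial count.

**Proposition 1.** *With exact feedback, on every problem and for every arm with $\Gamma_i>0$, this strategy satisfies $\liminf_n\mathbb ET_i(n)/\ln n\ge2/(\gamma\epsilon_i)^4$.*

*Proof.* Some arm receives at least $n/(2K)$ of the trials in $(n/2,n]$. At its last such trial $t$, its exploration bonus is $o(1)$. Empirical indices are bounded, so the bonus of every arm is bounded at time $t$. Hence all trial counts tend to infinity, and the empirical indices converge almost surely. Comparing the selected arm with arm $i$ at time $t$ now gives
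$$\theta^{-1/2}\left(\frac{2\ln(n/2)}{T_i(n)}\right)^{1/4}\le\gamma\Gamma_i+o(1).$$
Rearrange and apply Fatou's lemma. $\blacksquare$

## 4 Synthetic Problems

This section proves Theorem 2. One construction, with three choices of scales, produces the three terms of (1).

### 4.1 Construction

Let $\mathcal S\subset[5\sigma,1/2]$ be a finite nonempty set of scales, and put
$$w_d=\frac{\sigma^2}{|\mathcal S|\,d^2}\quad(d\in\mathcal S),\qquad w=\sum_dw_d\le\frac1{25}.$$
For $q\in\{0,1,2\}$, let $Q_q$ put mass $(1+q\epsilon/\sigma)^2w_d/2$ on each of the points $1/2\pm d$, and the remaining mass on $1/2$. Then $Q_q$ has mean $1/2$ and spread $\sigma+q\epsilon$.

In $\mathcal I_1$, arm 1 has distribution $Q_1$ and the other arms have $Q_0$. For $i\ge2$, obtain $\mathcal I_i$ from $\mathcal I_1$ by changing arm $i$ to $Q_2$. Take $\rho=1/2+\min\mathcal S$. The probability of reaching $\rho$ is strictly increasing in $q$, so the problems are aligned and property 1 holds.

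Fix $i\ge2$. Let $P_1$ and $P_i$ be the laws of the history in $\mathcal I_1$ and $\mathcal I_i$, and let $\mathrm{KL}=\mathrm{KL}(P_1\|P_i)$. The Bretagnolle–Huber inequality [Lattimore and Szepesvári, 2020, Theorem 14.2] states that
$$P_1(A)+P_i(A^c)\ge\tfrac12e^{-\mathrm{KL}}$$
for every event $A$. For $A=\{T_i(n)>n/2\}$, Markov's inequality bounds the left side by $4u/n$. Thus $\mathrm{KL}\ge\ln(n/(8u))$.

It remains to choose $\mathcal S$, independently of the strategy, so that
$$\mathrm{KL}\le C\,\mathbb E_1T_i(n)/H_\nu(\epsilon,\sigma).\tag{6}$$
The final claim of the theorem then follows as well. Every suboptimal arm has a positive regret gap, so subpolynomial regret gives $u\le n^{o(1)}$.

Below we write $a=(1+2\epsilon/\sigma)^2-1\le8\epsilon/\sigma\le8$.

**The first term of (1).** Take $\mathcal S=\{1/2\}$, so that $w=4\sigma^2$. Revealing the performance of each configuration when it is drawn can only increase the divergence. Each drawn configuration of arm $i$ then contributes
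$$\mathrm{KL}(Q_0\|Q_2)\le\chi^2(Q_0\|Q_2)=\frac{a^2w}{(1+a)\left(1-(1+a)w\right)}\le400\epsilon^2.$$
By the chain rule,
$$\mathrm{KL}\le400\epsilon^2\,\mathbb E_1T_i(n).\tag{7}$$
This settles $\tau=0$. From now on, let $\tau>0$.

### 4.2 Reduction to one configuration

Number the configurations of arm $i$ as $c=1,\dots,n$, in order of first use. Let $N_c$ be the number of evaluations of configuration $c$, with $N_c=0$ if it is never used. Let $\tau S_c(m)$ be the sum of its first $m$ feedbacks, each centered at $1/2$. Define
$$b_d=d/\tau,\qquad \Lambda_{c,d}=\cosh\left(b_dS_c(N_c)\right)e^{-b_d^2N_c/2},\qquad G_c=1-w+\sum_dw_d\Lambda_{c,d}.$$

Given the strategy's random seed, the density of the history is a product of one factor per configuration, because the hidden performances are independent. Relative to performance $1/2$, the factor of configuration $c$ is $G_c$ under $Q_0$ and $G_c+a(G_c-1)$ under $Q_2$. Let $P^c$ be the law in $\mathcal I_1$ when the performance of configuration $c$ is forced to equal $1/2$, and let $\mathbb E^c$ be its expectation. Then
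$$\frac{dP_1}{dP^c}=G_c\ge\frac{24}{25},\qquad \frac{dP_i}{dP_1}=\prod_c(1+z_c),\qquad z_c=a\,\frac{G_c-1}{G_c}\ge-\frac13.$$
We have $\mathbb E_1z_c=a\,\mathbb E^c[G_c-1]=0$. Since $-\ln(1+z)\le-z+z^2$ for $z\ge-1/2$,
$$\mathrm{KL}\le\sum_c\mathbb E_1z_c^2=a^2\sum_c\mathbb E^c\frac{(G_c-1)^2}{G_c}.$$
Also $\mathbb E^cN_c\le\frac{25}{24}\mathbb E_1N_c$ and $\sum_cN_c=T_i(n)$. Consequently,
$$\mathbb E^c\frac{(G_c-1)^2}{G_c}\le\kappa\sigma^2\,\mathbb E^cN_c\ \text{ for all }c\quad\Longrightarrow\quad\mathrm{KL}\le67\kappa\epsilon^2\,\mathbb E_1T_i(n).\tag{8}$$

Under $P^c$, we may realize $S_c$ as a standard Brownian motion observed at integer times. Put all other randomness into its filtration at time $0$, including the seed and the feedback sequences of all other configurations. Whether configuration $c$ is evaluated an $(m+1)$-th time depends only on this information and on its first $m$ feedbacks. Hence $N_c$ is a bounded stopping time, however the strategy interleaves its evaluations. For a committed strategy, $N_c$ is already known at time $0$.

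We now fix $c$, work under $P^c$, and drop the index $c$.

**Lemma 2.** *Let $S$ be a standard Brownian motion and $N$ a bounded stopping time. For $b>0$, let*
$$M=N\vee\sup_{t\le N}S(t)^2,\qquad \Lambda=\cosh(bS(N))\,e^{-b^2N/2}.$$
*Then*
$$\mathbb E\frac{(\Lambda-1)^2}{\Lambda+1}\le3\,\mathbb E\min\{b^4M^2,1\},\qquad \mathbb EM\le5\,\mathbb EN.$$
*If $N\le k<\infty$, then also $\mathbb EM^2\le20k\,\mathbb EN$.*

*Proof.* We always have $e^{-b^2M/2}\le\Lambda\le e^{b^2M/2}$. On the event $\{b^2M<1\}$, this gives $|\Lambda-1|\le b^2M$.

Let $\zeta$ be the first time at which $b^2(t\vee S(t)^2)=1$, so that $\{b^2M\ge1\}=\{\zeta\le N\}$. On this event we bound the ratio by $\Lambda+1$. The process $\cosh(bS(t))e^{-b^2t/2}$ is a martingale, and its value at $\zeta$ is at most $\cosh1<2$. Optional stopping gives
$$\mathbb E\left[(\Lambda+1)\mathbf 1\{\zeta\le N\}\right]\le3\Pr[\zeta\le N].$$
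This proves the first inequality.

Doob's inequality gives $\mathbb EM\le\mathbb EN+4\,\mathbb ES(N)^2=5\,\mathbb EN$. If $N\le k$, Itô's formula gives
$$\mathbb ES(N)^4=6\,\mathbb E\int_0^NS(t)^2\,dt\le6\int_0^k\mathbb ES(\min\{t,N\})^2\,dt\le6k\,\mathbb EN.$$
By Doob's inequality in $L^4$, $\mathbb EM^2\le k\,\mathbb EN+(4/3)^4\cdot6k\,\mathbb EN\le20k\,\mathbb EN$. $\blacksquare$

We have $G-1=\sum_dw_d(\Lambda_d-1)$. Since $w\le1/2$, we also have $\sum_dw_d(\Lambda_d+1)\le G$. The Cauchy–Schwarz inequality and Lemma 2 yield
$$\mathbb E\frac{(G-1)^2}G\le\sum_dw_d\,\mathbb E\frac{(\Lambda_d-1)^2}{\Lambda_d+1}\le3\,\mathbb E\sum_dw_d\min\{b_d^4M^2,1\}.\tag{9}$$

### 4.3 The cost of the repetition limit

Suppose $k<\infty$ and take $\mathcal S=\{5\sigma\}$, so that $w=1/25$. By (9) and Lemma 2,
$$\mathbb E\frac{(G-1)^2}G\le\frac3{25}\left(\frac{5\sigma}\tau\right)^4\cdot20k\,\mathbb EN=\frac{1500\,k\sigma^4}{\tau^4}\,\mathbb EN.$$
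Thus (8) gives
$$\mathrm{KL}\le C\epsilon^2\,\frac{k\sigma^2}{\tau^4}\,\mathbb E_1T_i(n).\tag{10}$$

### 4.4 The cost of many scales

Suppose $\sigma\le1/25$, and let $\lambda=\ln(1/\sigma)$. Take $\mathcal S$ to be the set of all powers of two in $[\sqrt\sigma,1/2]$. Then
$$\mathcal S\subset[5\sigma,1/2],\qquad |\mathcal S|=\left\lfloor\tfrac12\log_2(1/\sigma)\right\rfloor\ge\lambda/3,\qquad w\le\sigma.$$

#### Sequential strategies

For $M>0$, the numbers $b_d^2M$ form a geometric progression of ratio $4$. Therefore
$$\sum_dw_d\min\{b_d^4M^2,1\}=\frac{\sigma^2M}{|\mathcal S|\tau^2}\sum_d\min\left\{b_d^2M,\frac1{b_d^2M}\right\}\le\frac{8\sigma^2M}{3|\mathcal S|\tau^2}.$$
The resulting bound also holds for $M=0$. It says that the effort spent on a configuration is efficient at only a bounded number of scales. By (9) and Lemma 2, the premise of (8) holds with $\kappa=40/(|\mathcal S|\tau^2)$. Hence
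$$\mathrm{KL}\le\frac{C\epsilon^2}{\tau^2\lambda}\,\mathbb E_1T_i(n).\tag{11}$$

#### Committed strategies

Condition on the information at time $0$, so that $N=r$ is a constant. Write $G-1=A_1+A_2$, where $A_1$ is the sum of $w_d(\Lambda_d-1)$ over the scales with $rb_d^2>\lambda/2$, and $A_2$ is the sum over the other scales.

For the first part, use $|A_1|\le G$ and $\mathbb E|\Lambda_d-1|\le2$:
$$\mathbb E\frac{A_1^2}G\le\frac{2\sigma^2}{|\mathcal S|\tau^2}\sum_{d:\,rb_d^2>\lambda/2}b_d^{-2}\le\frac{2\sigma^2}{|\mathcal S|\tau^2}\cdot\frac{8r}{3\lambda}\le\frac{16\sigma^2r}{\tau^2\lambda^2}.$$

For each scale in the second part, a Gaussian calculation gives
$$\mathbb E(\Lambda_d-1)^2=\cosh(rb_d^2)-1\le rb_d^2e^{\lambda/2}.$$
We have $w\le e^{-\lambda}$ and $\sum_dw_db_d^2=\sigma^2/\tau^2$. By Cauchy–Schwarz,
$$\mathbb EA_2^2\le w\sum_dw_d\,rb_d^2e^{\lambda/2}\le\frac{\sigma^2r}{\tau^2}e^{-\lambda/2}\le\frac{8\sigma^2r}{\tau^2\lambda^2}.$$

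Since $(G-1)^2\le2A_1^2+2A_2^2$ and $G\ge24/25$, the premise of (8) holds with $\kappa=49/(\tau^2\lambda^2)$. Hence
$$\mathrm{KL}\le\frac{C\epsilon^2}{\tau^2\lambda^2}\,\mathbb E_1T_i(n).\tag{12}$$

### 4.5 Completing the proof

Choose $\mathcal S$ according to the largest of the three terms in (1). If $\sigma>1/25$, the middle term is below $11$, and we choose between the other two. Then (7), (10), and (11) or (12) give (6). This proves Theorem 2. $\blacksquare$

**Remark (the unshifted index).** Hu et al. introduce $\beta$ to approximate their ideal index $\mu_i+\sqrt{\operatorname{Var}(X_i)/\theta}$. Both theorems also hold for that index, with $\sigma_i^2=\operatorname{Var}(X_i)$.

For the upper bound, run Algorithm 1 on a pair of independent configurations, using the difference of their feedbacks divided by $\sqrt2$. Then $y=(X-X')/\sqrt2$ has $\mathbb Ey^2=\operatorname{Var}(X_i)$, the noise level is still $\tau$, and the number of trials doubles. The mean is estimated from the first configuration of each pair. For the lower bound, every distribution in Section 4.1 has mean $1/2$, so the two indices have the same gaps.

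## 5 Conclusion

This paper determines, up to absolute constants, the worst-case cost of extreme-region algorithm selection in terms of the gap, the spread, the noise level and the repetition limit. With exact feedback, the coefficient $\theta^{-4}\Gamma^{-4}$ of Hu et al. can be improved to $\theta^{-1}\Gamma^{-2}$ and no further, and ER-UCB does not attain this rate. With constant noise and boundedly many repetitions, the fourth power is necessary when the spread is comparable to the normalized gap. Unlimited repetitions restore the square, at the price of exactly one logarithm if evaluations can be stopped early and exactly two if they cannot. Our lower bound concerns the hardest distributions with a given gap and spread. The optimal cost for each individual distribution remains open.
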